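# Distributed end-effector formation control with damped passive joints: a necessary and sufficient condition for robust local solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when manipulators with unactuated joints can be brought, locally and robustly, into an end-effector formation. There may be any number of such joints, provided that they have viscous friction and carry no spring or gravity torque. Each arm is assigned the convex cone of end-effector velocities that it can produce by turning or vibrating its motors. For an infinitesimally rigid formation and a kinematically nonsingular target posture, we prove that three properties are equivalent: no nonzero equilibrium load does nonnegative work on all these cones; centralized open-loop inputs attain the formation locally for every $C^1$-close model with the same target; and one distributed law, without communication, attains it locally for all $C^1$-close models. The law converges at rate $O(1/t)$ and rejects small steps and sinusoids of known frequencies at the actuated joints. As an application, suitably placed planar arms with any number of straight links need only a shoulder motor each, so that $N$ motors regulate $2N-3$ independent distances.

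## I. INTRODUCTION

Distributed formation control is well developed for agents that can move in any direction on command [1]. Wu, Jayawardhana, Garcia de Marina and Xu [2] named as open the case in which the inputs act only indirectly on the formation errors, as in end-effector formations and underactuated systems. They treated fully-actuated manipulators locally, using virtual springs, joint damping and internal models. Uncertain parameters were added in [3].

Much less is known when some joints have no motor. Peng, Jayawardhana and Xin considered two-link arms with a frictionless passive shoulder that start from rest [4], and two-link arms with springs at the joints [5]. In both settings an underactuated end-effector can rest only on a fixed curve. Each such arm uses up one of the three degrees of freedom of a planar shape, and the problem becomes overdetermined with four of them [5].

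In this paper, we allow any number of underactuated arms, links and passive joints, in two or three dimensions. The passive joints have viscous friction and no restoring torque, as when a motor of a horizontal arm is disengaged. Two difficulties arise.

Firstly, every passive joint gives the linearized dynamics a conserved quantity. Such quantities can be changed only by second-order effects of vibration, and sometimes only in one direction. An arm may therefore be unable to correct its own position by small motions, although the group can still correct its shape.

Secondly, an arm observes only the relative positions of its neighbors. Their vibrations appear in these measurements at first order, while the useful motion is of second order.

In our main result, we show that robust local solvability at a nonsingular target is decided by a static test, namely the absence of a *blocking load*. The test uses the Jacobians, the friction, and the inertia matrices with their first derivatives. It is the same for all infinitesimally rigid graphs. If it is passed, an explicit distributed law solves the problem despite small model errors and small disturbances at the motors. If it fails, there are arbitrarily close models for which no input attains the formation locally. We also give a sufficient condition for convergence from a whole sublevel set of the formation error, and we work out the test for two-link arms.

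Several ingredients have a history. Single two-link arms have been steered using friction [6], oscillatory inputs [7] and iterative steering [8]. Cones of vibration-induced motions appear in [9]. Quadratic terms are used to obtain controllability in [10], stabilizing feedback in [11], and obstructions in [12]. Oscillations whose amplitude depends on a local formation error are used in [13], and our test is analogous to the stress criterion for tensegrities [14]. To our knowledge, the solvability criterion for networks, and the fact that a distributed law achieves it, are new. Our joint model differs from those of [4], [5], so their results are not special cases of ours.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\operatorname{col}$ for stacking, $\jmath$ for the imaginary unit, $\dagger$ for the conjugate transpose, and $[t]_+=\max\{t,0\}$. A symbol without its agent index denotes the stacked quantity, unless a single arm has been fixed. The positive constants $c$ and $C$ may change from line to line.

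## II. FORMULATION

### A. Dynamics and kinematics with passive joints

Consider $N\ge2$ arms with fixed bases. The joint vector $q_i=\operatorname{col}(q_i^a,q_i^u)$ consists of at least one actuated coordinate and any number of passive ones. The superscripts $a,u$ also select blocks of other vectors and matrices, and $H_i^u=[H_i^{ua}\ \ H_i^{uu}]$. With $\xi_i=\dot q_i$, the Euler–Lagrange equations and the kinematics are

$$
H_i(q_i)\dot\xi_i+C_i(q_i,\xi_i)\xi_i=\operatorname{col}\big(u_i+d_i,\,-D_i\xi_i^u\big),\qquad x_i=h_i(q_i)\in\mathbb R^m, \tag{1}
$$

where $m\in\{2,3\}$. The inertia matrix $H_i$ is smooth and positive definite, and the constant friction matrix $D_i$ is symmetric and positive definite. The smooth map $h_i$ includes the base position, and $J_i=\partial h_i/\partial q_i$. Gravity is assumed to be absent at the passive joints and cancelled at the actuated ones.

Define

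$$
p_i=H_i^u(q_i)\xi_i,\qquad w_i=q_i^u+D_i^{-1}p_i .
$$

The passive rows of (1) are equivalent to

$$
\dot w_i=Q_i(q_i,\xi_i):=\tfrac12D_i^{-1}\operatorname{col}_l\Big(\xi_i^T\frac{\partial H_i}{\partial q^u_{il}}(q_i)\,\xi_i\Big). \tag{2}
$$

Thus $w_i$ equals $q_i^u$ at rest, and its rate of change is quadratic in the velocity.

We fix a product $\mathcal B$ of closed balls, one for each arm, whose interior contains all the compact sets of postures considered below. All $C^1$ norms are taken on $\mathcal B$. A *$\delta$-perturbation* is a smooth model $(H',D',h')$ of the same kind on $\mathcal B$ within $C^1$ distance $\delta$ of $(H,D,h)$.

The disturbances have the form

$$
d_i(t,q_i)=\sum_{\omega\in\Omega}\operatorname{Re}\big(d_{i\omega}(q_i)e^{\jmath\omega t}\big). \tag{3}
$$

The finite set $\Omega\subset[0,\infty)$ is known and may contain $0$. The $C^1$ coefficients are unknown, and $\|d\|$ denotes the largest of their $C^1$ norms. For a fully-actuated arm, (3) includes both the joint torques and the end-effector forces of [2].

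### B. Graph and desired shape

Let $\mathcal G$ be an undirected graph on the arms, with neighbor sets $\mathcal N_i$, and let $x^*$ be a reference configuration. We treat two strategies together.

In distance-based control, the desired set $\mathcal S$ consists of all rotated and translated copies of $x^*$, and the error on the edge $(i,j)$ is $|x_i-x_j|^2-|x_i^*-x_j^*|^2$. In displacement-based control, $\mathcal S$ consists of the translates of $x^*$, and the error is $(x_i-x_j)-(x_i^*-x_j^*)$. In both cases $\mathcal S$ is an embedded submanifold. Stack the errors in $e(x)$ and put

$$
R=\partial e/\partial x,\qquad \widehat e=\nabla_x\tfrac12|e|^2=R^Te .
$$

Arm $i$ can compute the virtual spring force $-\widehat e_i$ from the relative positions of its neighbors.

**Assumption 1.** $\ker R(x^*)=T_{x^*}\mathcal S$.

This is infinitesimal rigidity in the first case and connectedness of $\mathcal G$ in the second. It is in force throughout, and by invariance it holds at every point of $\mathcal S$. It implies that, near each point of $\mathcal S$,

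$$
|\widehat e(x)|\ge c|e(x)|,\qquad e(x)=0\iff x\in\mathcal S. \tag{4}
$$

Indeed, write $x=x_0+n$ with $x_0$ the nearest point of $\mathcal S$. Then $|R(x_0)n|\ge c|n|$, while $e(x)=R(x_0)n+O(|n|^2)$ and $n^T\widehat e(x)=|R(x_0)n|^2+O(|n|^3)$.

A *load* is a vector $f=\operatorname{col}(f_1,\dots,f_N)$ with $f_i\in\mathbb R^m$. It is *balanced* at $x\in\mathcal S$ if it belongs to $(T_x\mathcal S)^\perp=\operatorname{im}R(x)^T$. This means zero total force and, in the distance-based case, zero total moment.

### C. Robust end-effector formation control problem

Let $\mathcal T=\{q:h(q)\in\mathcal S\}$ be the set of target postures. We compare a weak requirement with a strong one.

**Definition II.1.** The formation is *attainable* at $q^*\in\mathcal T$ if the following holds for $d=0$ and every neighborhood of the state $(q^*,0)$. From each state of rest sufficiently close to $q^*$, some locally bounded input keeps $(q,\xi)$ in that neighborhood and gives $x(t)\to\mathcal S$ and $\xi(t)\to0$.

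This input may be computed centrally from the exact model and initial state, and its size is not restricted. The arms need not return to $q^*$.

**Problem II.1.** Given a compact set $\mathcal Q$ of postures, design a locally Lipschitz law

$$
\dot\chi_i=f_{ci}\big((x_i-x_j)_{j\in\mathcal N_i},q_i,\xi_i,\chi_i\big),\qquad
u_i=h_{ci}\big((x_i-x_j)_{j\in\mathcal N_i},q_i,\xi_i,\chi_i\big),
$$

with $\chi_i(0)$ chosen from $q_i(0)$, such that the following holds for some $\delta,C>0$. For every $\delta$-perturbation, whenever $\operatorname{dist}(q(0),\mathcal Q)$, $|\xi(0)|$ and $\|d\|$ are at most $\delta$, the posture $q(t)$ converges, $x(t)\to\mathcal S$, $\xi(t)\to0$, and

$$
|q(t)-q(0)|+|\xi(t)|\le C\big(|e(x(0))|+|\xi(0)|+\|d\|\big)^{1/2},\qquad t\ge0. \tag{5}
$$

## III. CONTROL DESIGN

Section III-A finds the directions in which each arm can move. Section III-B uses the virtual springs to choose among them. Section III-C designs a joint controller that produces the chosen motion and rejects the disturbance. All design quantities are computed from the nominal model.

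### A. Drift cones and blocking loads

Suppose that the motors of arm $i$ oscillate with frequency $\omega>0$ and complex amplitude vector $v$. In the linearized dynamics at $q_i$, the joints then oscillate with amplitude

$$
\varphi_i(q_i,\omega,v)=\operatorname{col}\big(v,\ -\jmath\omega(D_i+\jmath\omega H_i^{uu})^{-1}H_i^{ua}v\big). \tag{6}
$$

Averaging (2) along $\xi_i=\operatorname{Re}(\jmath\omega\varphi_ie^{\jmath\omega t})$ gives the drift

$$
\rho_i(q_i,\omega,v)=\operatorname{col}\Big(0,\ \frac{\omega^2}{4}D_i^{-1}\operatorname{col}_l\Big(\varphi_i^\dagger\frac{\partial H_i}{\partial q_{il}^u}\varphi_i\Big)\Big). \tag{7}
$$

The vector fields (7) are the *vibration generators* of the arm. Its *motor generators* are the unit vectors of the actuated coordinates, with both signs.

**Definition III.1.** The *drift cone* $\mathcal K_i(q_i)\subset\mathbb R^m$ is the convex cone generated by the vectors $J_i(q_i)\rho(q_i)$, where $\rho$ ranges over all generators of arm $i$. A *blocking load* at $q\in\mathcal T$ is a nonzero load $f$, balanced at $h(q)$, such that

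$$
f_i^Tg\ge0\qquad\text{for all } i \text{ and all } g\in\mathcal K_i(q_i).
$$

A posture $q\in\mathcal T$ is *free* if it has no blocking load. A posture $q\notin\mathcal T$ is *free* if $\widehat e_i(h(q))^Tg<0$ for some $i$ and some $g\in\mathcal K_i(q_i)$.

Physically, a blocking load describes a state of strain of the virtual springs that no arm can relieve by turning or vibrating.

### B. Formation control using virtual springs

Let $h'$ be the actual kinematics, and write $e'=e\circ h'$ and $\widehat e\,'=\widehat e\circ h'$ for the measured errors. Given finitely many generators $\rho_{ik}$, arm $i$ computes the weights

$$
b_{ik}(q)=\big[-\widehat e\,'_i(q)^TJ_i(q_i)\rho_{ik}(q_i)\big]_+ . \tag{8}
$$

Uniformly over $\delta$-perturbations with $\delta\le1$, these functions are Lipschitz on $\mathcal B$ and satisfy $b_{ik}\le C|e'|$.

**Lemma III.1.** *Every compact set of free postures has a compact neighborhood $\mathcal U\subset\operatorname{int}\mathcal B$ and a finite family of generators with the following property. For some $c>0$, all small $\delta$, every $\delta$-perturbation and every $q\in\mathcal U$,*

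$$
\sum_{i,k}b_{ik}(q)^3\ge c|e'(q)|^3,\qquad e'(q)=0\ \Rightarrow\ h'(q)\in\mathcal S. \tag{9}
$$

*The vibration generators of each arm can be chosen with distinct frequencies.*

*Proof:* Let $q^*\in\mathcal T$ be free. For each balanced unit load $f$, some generator of some arm satisfies $f_i^TJ_i\rho<0$ at $q^*$. By compactness of the unit sphere, finitely many generators give

$$
\sum_{i,k}\big[-f_i^TJ_i(q_i^*)\rho_{ik}(q_i^*)\big]_+^3\ge c|f|^3 \tag{10}
$$

for all balanced $f$. Apply this to $f=R(h(q^*))^Te'(q)$. As $q\to q^*$ and $\delta\to0$, this load differs from $\widehat e\,'(q)$ by $o(1)|e'(q)|$. Together with (4), this proves (9) near $q^*$.

Near a free posture outside $\mathcal T$, one generator has a weight bounded away from zero for small $\delta$. Hence $e'\ne0$ there, and (9) holds again.

Now take a finite cover and unite the families, which can only increase the sum in (9). A small change of the frequencies changes each weight by at most a small multiple of $|e'|$. The frequencies can therefore be made distinct. Q.E.D.

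### C. Joint control and disturbance rejection

Let $(\omega_{ik},v_{ik})$ be the data of the chosen vibration generators. For a gain $\varepsilon>0$, define

$$
\begin{aligned}
a_{ik}&=\varepsilon b_{ik}(q),&\qquad \dot r_i&=\sum_k a_{ik}^2\rho_{ik}^a,\\
\dot\theta_{ik}&=\omega_{ik},&\qquad \nu_i&=\sum_k a_{ik}\operatorname{Re}\big((1+\jmath\omega_{ik})v_{ik}e^{\jmath\theta_{ik}}\big).
\end{aligned}\tag{11}
$$

Sums that involve phases run over the vibration generators only. The motor generators move the set point $r_i$, and $\nu_i$ commands a vibration about it.

As in [2], [15], we use a lossless internal model. For each motor and each positive frequency in $\Omega\cup\{\omega_{ik}\}_k$, take the block $\left[\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right]$ with output $[1\ \ 0]$. If $0\in\Omega$, add a scalar zero block with output $1$. Summing the outputs for each motor gives an observable pair $(A_i,\Gamma_i)$ with $A_i^T=-A_i$. For each of these frequencies there is a complex matrix $\Pi_{i\omega}$ with

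$$
A_i\Pi_{i\omega}=\jmath\omega\Pi_{i\omega},\qquad \Gamma_i\Pi_{i\omega}=I .
$$

The joint controller is

$$
\sigma_i=\xi_i^a+q_i^a-r_i-\nu_i,\qquad
\dot\eta_i=A_i\eta_i-\Gamma_i^T\sigma_i,\qquad
u_i=-K\sigma_i+\Gamma_i\eta_i. \tag{12}
$$

We set $r_i(0)=q_i^a(0)$ and $\eta_i(0)=0$. The initial phases are arbitrary, so the arms need not be synchronized. In the distance-based case, (8) can be evaluated in the arm's own base frame.

Fix one arm and freeze its inertia at a posture $\bar q$. The resulting linear system is

$$
\dot z=\xi^a,\qquad H(\bar q)\dot\xi=\operatorname{col}(-K\sigma+\Gamma\zeta,\,-D\xi^u),\qquad \dot\zeta=A\zeta-\Gamma^T\sigma, \tag{13}
$$

with $\sigma=\xi^a+z-\nu$. Write it as $\dot y=F(\bar q)y+G(\bar q)\nu$, where $y=\operatorname{col}(z,\xi,\zeta)$.

**Lemma III.2.** *For sufficiently large $K$, the matrix $F(\bar q)$ is Hurwitz throughout $\mathcal B$. The periodic response $Y_k(\bar q,\theta_k)$ of (13) to $\nu=\operatorname{Re}((1+\jmath\omega_k)v_ke^{\jmath\theta_k})$ is smooth, and its velocity component is $\operatorname{Re}(\jmath\omega_k\varphi_ke^{\jmath\theta_k})$, where $\varphi_k=\varphi(\bar q,\omega_k,v_k)$.*

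*Proof:* Let $\nu=0$, $\widetilde\xi=\xi+\operatorname{col}(z,0)$ and $U=\frac12\widetilde\xi^TH\widetilde\xi+K|z|^2+\frac12|\zeta|^2$. Then

$$
\dot U=-(\xi^u)^TD\xi^u-K|\xi^a|^2-K|z|^2+\widetilde\xi^TH\operatorname{col}(\xi^a,0).
$$

For large $K$, this is negative definite in $(z,\xi)$, uniformly on $\mathcal B$. A solution with $z\equiv0$ and $\xi\equiv0$ has $\Gamma\zeta\equiv0$ and $\dot\zeta=A\zeta$, so $\zeta=0$ by observability. LaSalle's principle shows that $F$ is Hurwitz.

By (6), the passive rows of $-\omega_k^2H\varphi_k$ equal $-\jmath\omega_kD\varphi_k^u$. Substitution now shows that

$$
Y_k=\operatorname{Re}\Big(\operatorname{col}\big(v_k,\ \jmath\omega_k\varphi_k,\ -\omega_k^2\Pi_{\omega_k}(H\varphi_k)^a\big)e^{\jmath\theta_k}\Big)
$$

solves (13) with $\sigma=0$. Q.E.D.

## IV. MAIN RESULT

**Theorem IV.1.** *Consider the arms (1) under Assumption 1. Let $\mathcal Q\subset\mathcal T$ be compact, and suppose that every $J_i$ has rank $m$ on $\mathcal Q$. The following are equivalent.*

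1. *No posture of $\mathcal Q$ has a blocking load.*
2. *For each $q^*\in\mathcal Q$ there is $\delta>0$ such that the formation is attainable at $q^*$ for every $\delta$-perturbation with $h'(q^*)=h(q^*)$.*
3. *Problem II.1 is solvable on $\mathcal Q$.*

*If 1) holds, then the law (11)–(12), with suitable generators, large $K$ and small $\varepsilon$, solves Problem II.1, and $|e(x(t))|+|\xi(t)|=O(1/t)$. This implication does not require the rank condition.*

The same law handles initial errors that are not small, provided that the postures on the way are free.

**Theorem IV.2.** *Consider the arms (1) under Assumption 1. Let $\mathcal O$ be a bounded open set whose closure consists of free postures, and let $\ell<\min_{\partial\mathcal O}|e\circ h|$. Then (11)–(12), with suitable generators and gains, solves Problem II.1 at rate $O(1/t)$ on*

$$
\mathcal Q=\{q\in\mathcal O:|e(h(q))|\le\ell\}.
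$$

The implication 3) ⇒ 2) follows directly from (5). We prove the remaining statements in turn.

### A. Convergence of the closed loop

*Proof of 1) ⇒ 3) and of Theorem IV.2:* Apply Lemma III.1 to $\mathcal Q$ in the first case and to $\overline{\mathcal O}$ in the second. Fix $K$ as in Lemma III.2, and take $\delta\le\varepsilon$ with $\varepsilon$ small. In Steps 1–4, the constants do not depend on $\varepsilon$, $\delta$, the perturbation, the disturbance or the phases. All functions of time below are locally Lipschitz, and their derivatives are taken almost everywhere.

*Step 1: coordinates.* Compute $w_i$ from the actual model, and define

$$
\bar q_i=\operatorname{col}(r_i,w_i),\qquad
y_i=\operatorname{col}\Big(q_i^a-r_i,\ \xi_i,\ \eta_i+\sum_{\omega\in\Omega}\operatorname{Re}\big(\Pi_{i\omega}d_{i\omega}(\bar q_i)e^{\jmath\omega t}\big)\Big).
$$

Put

$$
E=|e'(\bar q)|,\qquad \bar a_{ik}=\varepsilon b_{ik}(\bar q),\qquad
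\widetilde y_i=y_i-\sum_k\bar a_{ik}Y_{ik}(\bar q_i,\theta_{ik}),\qquad s=\varepsilon E+|\widetilde y| .
$$

We work on a time interval on which

$$
q\in\mathcal B,\qquad \bar q\in\mathcal U,\qquad|\widetilde y|\le\sqrt\varepsilon . \tag{14}
$$

There $s=O(\sqrt\varepsilon)$. The properties of (8), together with (2) and (11), give in turn

$$
|\bar a|+|y|+|q-\bar q|=O(s),\qquad a-\bar a=O(\varepsilon s),\qquad \dot{\bar q}=O(s^2),\qquad \dot{\bar a}=O(\varepsilon s^2). \tag{15}
$$

The second estimate handles the vibrations in the measurements: they affect the amplitudes only through an extra factor $\varepsilon$.

*Step 2: fast dynamics.* The equation for $y$ differs from (13), evaluated at $\bar q(t)$, by the following terms:

- The use of $H'(q),D'$ in place of $H(\bar q),D$ contributes $O((\delta+s)s)$.
- The Coriolis term, $\dot r$, and the derivative of $d_{i\omega}(\bar q_i)$ contribute $O(s^2)$.
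- The difference $d(t,q)-d(t,\bar q)$ contributes $O(\delta s)$.

Subtracting the periodic responses and using (15), we obtain

$$
\dot{\widetilde y}=F(\bar q)\widetilde y+O(\sqrt\varepsilon\,s).
$$

Let $P(\bar q)$ solve $F^TP+PF=-I$. It is smooth and uniformly positive definite on $\mathcal B$, and $\dot P=O(s^2)$. Hence $W_f=\widetilde y^TP(\bar q)\widetilde y$ satisfies, for small $\varepsilon$,

$$
\dot W_f\le-|\widetilde y|^2+C\sqrt\varepsilon\,s|\widetilde y|\le-\tfrac12|\widetilde y|^2+C\varepsilon^2E^2 . \tag{16}
$$

*Step 3: slow dynamics.* Let $\Xi=s|\widetilde y|+\sqrt\varepsilon\,s^2$. By (2), (15) and Lemma III.2,

$$
\dot w_i=Q_i\Big(\bar q_i,\sum_k\bar a_{ik}\operatorname{Re}(\jmath\omega_{ik}\varphi_{ik}e^{\jmath\theta_{ik}})\Big)+O(\Xi).
$$

Expanding the quadratic form and adding the equation for $r_i$ gives

$$
\dot{\bar q}_i=\sum_k\bar a_{ik}^2\rho_{ik}(\bar q_i)+\sum_{k,l}\bar a_{ik}\bar a_{il}X_{ikl}(\bar q_i,\theta_i)+O(\Xi).
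$$

Here $X_{ikl}$ is a combination, with smooth coefficients, of sines and cosines of $\theta_{ik}+\theta_{il}$ and, when $k\ne l$, of $\theta_{ik}-\theta_{il}$. All these angles have nonzero constant rates. Termwise integration therefore yields smooth functions $Z_{ikl}$, periodic in $\theta_i$, whose time derivatives at fixed $\bar q_i$ are $X_{ikl}$.

Set $\widetilde q_i=\bar q_i-\sum_{k,l}\bar a_{ik}\bar a_{il}Z_{ikl}$. By (15),

$$
|\widetilde q-\bar q|\le C\varepsilon^2E^2,\qquad \dot{\widetilde q}_i=\sum_k\bar a_{ik}^2\rho_{ik}(\bar q_i)+O(\Xi). \tag{17}
$$

In particular, $|e'(\widetilde q)-e'(\bar q)|\le C\varepsilon^2E$. Thus $W_s=|e'(\widetilde q)|$ equals $(1+O(\varepsilon^2))E$.

If $E>0$, the gradient of $|e'|$ at $\widetilde q$ is $E^{-1}J(\bar q)^T\widehat e\,'(\bar q)+O(\varepsilon)$, where $J$ is the block diagonal nominal Jacobian. From (8), (9) and (17),

$$
\dot W_s\le-\frac{\varepsilon^2}{E}\sum_{i,k}b_{ik}(\bar q)^3+C\Xi\le-c\varepsilon^2E^2+C\Xi. \tag{18}
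$$

If $E=0$, then $W_s$ takes its minimum value $0$, so its derivative vanishes wherever it exists. The last bound in (18) holds in this case too.

*Step 4: Lyapunov function.* Let $W=W_s+\Lambda W_f$. By (16) and (18),

$$
\dot W\le-c\varepsilon^2E^2-\Lambda|\widetilde y|^2+C(\varepsilon E+|\widetilde y|)|\widetilde y|+C(1+\Lambda)\sqrt\varepsilon\,s^2 .
$$

Choose $\Lambda$ so large that the first three terms are negative definite in $(\varepsilon E,|\widetilde y|)$. For all sufficiently small $\varepsilon$, it follows that

$$
\dot W\le-cs^2,\qquad\text{and hence}\qquad\int|\dot{\bar q}|\,dt\le CW(0). \tag{19}
$$

*Step 5: invariance and convergence.* Initially $y(0)=O(\delta)$, so $\widetilde y(0)=O(\varepsilon)$ and $\operatorname{dist}(\bar q(0),\mathcal Q)=O(\delta)$. As long as (14) holds, (16) gives $|\widetilde y|\le C\varepsilon<\sqrt\varepsilon$, and (15) keeps $q$ in the interior of $\mathcal B$. It remains to confine $\bar q$. Put $\alpha=|e'(q(0))|+|\xi(0)|+\|d\|$, so that $W(0)\le C\alpha$.

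In Theorem IV.1 we have $\alpha=O(\delta)$. By (19), $\bar q$ stays within $O(\delta)$ of $\mathcal Q$, and hence in the interior of $\mathcal U$.

In Theorem IV.2, the set $\mathcal Q$ is a compact subset of $\mathcal O$, so $\bar q(0)\in\mathcal O$ for small $\delta$. Moreover,

$$
|e(h(\bar q(t)))|\le W(0)+C\varepsilon\le\ell+C\varepsilon .
$$

For small $\varepsilon$, the posture $\bar q$ therefore cannot reach $\partial\mathcal O$.

In both cases the solution exists and satisfies (14) for all $t\ge0$. Since $|y|\le C(W+\sqrt W)$ and $\alpha$ is bounded, (19) gives (5).

Finally, $W\le Cs/\varepsilon$, so $\dot W\le-c\varepsilon^2W^2$ and $E=O(1/t)$. By (16), also $\widetilde y=O(1/t)$, and (15) gives the stated rate. By (19), $\bar q$ converges in $\mathcal U$. The posture $q$ has the same limit, at which $e'=0$. The second part of (9) gives $x(t)\to\mathcal S$. Q.E.D.

### B. Necessity

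Let $f$ be a blocking load at a target $q^*$ where every $J_i$ has rank $m$, and let $\mathcal I=\{i:f_i\ne0\}$. The motor generators occur with both signs, so

$$
J_i(q_i^*)^Tf_i=\operatorname{col}(0,\mu_i),\qquad \mu_i\ne0\quad(i\in\mathcal I).
$$

Define symmetric matrices $M_i$ by $\xi_i^TM_i\xi_i=\mu_i^TQ_i(q_i^*,\xi_i)$. By (7), the blocking property says that

$$
\varphi_i^\dagger M_i\varphi_i\ge0\qquad\text{for all }\varphi_i=\varphi_i(q_i^*,\omega,v). \tag{20}
$$

Call an arm $i\in\mathcal I$ *strict* if the left side of (20) is at least $c|v|^2$, uniformly in $\omega>0$. Call it *cyclic* if $H_i$ does not depend on $q_i^u$.

We use the strict Kalman–Yakubovich–Popov lemma [16] in the following form. Let $A_0$ be Hurwitz and let $\Phi(p,v)$ be a real quadratic form, extended as a Hermitian form. Suppose that

$$
\Phi\big((\jmath\omega I-A_0)^{-1}B_0v,\,v\big)>0\qquad\text{for all }v\ne0,\ \omega\in\mathbb R\cup\{\infty\}.
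$$

Then $\Phi(p,v)+2p^TP_0(A_0p+B_0v)$ is positive definite for some real symmetric $P_0$. Controllability is not required.

**Lemma IV.1.** *Suppose that every arm in $\mathcal I$ is strict or cyclic. Let $\psi$ be a smooth function of $(q_i^u)_{i\in\mathcal I}$ with $\psi=0$ and $\nabla_{q_i^u}\psi=\mu_i$ at $q^*$. If $\psi\le0$ on $\mathcal T$ near $q^*$, then the formation is not attainable at $q^*$.*

*Proof:* Fix a strict arm and evaluate its inertia at $q^*$. The map $\xi\mapsto(p,\xi^a)$ with $p=H^u\xi$ is invertible. In these coordinates, the equation $\dot p=-D\xi^u$ reads

$$
\dot p=-D(H^{uu})^{-1}p+D(H^{uu})^{-1}H^{ua}\xi^a .
$$

Its state matrix is Hurwitz, and its frequency response to $\xi^a=v$ corresponds to $\xi=\varphi(q^*,\omega,v)$. Strictness extends to all $\omega\in\mathbb R\cup\{\infty\}$ by conjugation and continuity. Hence each strict arm has a symmetric matrix $P_i$ with

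$$
\xi_i^TM_i\xi_i-2\big(H_i^u(q_i^*)\xi_i\big)^TP_iD_i\xi_i^u\ge c|\xi_i|^2. \tag{21}
$$

For the nonlinear system, define

$$
\Psi=\psi(w)+\sum_{i\ \mathrm{strict}}p_i^TP_ip_i .
$$

Cyclic arms have $\dot w_i=0$. The other arms satisfy $\dot w_i=Q_i$ and $\dot p_i=-D_i\xi_i^u+D_iQ_i$. By (21), for every input,

$$
\dot\Psi\ge\big(c-C(|q-q^*|+|\xi|)\big)\sum_{i\ \mathrm{strict}}|\xi_i|^2 .
$$

Thus $\Psi$ is nondecreasing in a small compact neighborhood of $(q^*,0)$.

Since $\nabla\psi\ne0$ at $q^*$, there are states of rest arbitrarily close to $q^*$ with $\Psi=\psi>0$. Suppose that a trajectory from such a state stays in the neighborhood and satisfies $x\to\mathcal S$ and $\xi\to0$. It has a limit point $(q_\infty,0)$ with $q_\infty\in\mathcal T$, where $\Psi=\psi\le0$. This contradicts monotonicity. Q.E.D.

*Proof of 2) ⇒ 1):* Suppose that a blocking load exists at $q^*$, and put $\Delta_i=q_i-q_i^*$. Keep the friction matrices, and for $i\in\mathcal I$ define

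$$
H_i'=H_i+\kappa\,(\mu_i^TD_i^{-1}\Delta_i^u)\,I,\qquad
h_i'=h_i+\lambda f_i|\Delta_i|^2\exp(-|\Delta_i|^2/\tau^2). \tag{22}
$$

For any fixed $\lambda>0$, this perturbation tends to zero in $C^1$ as $\kappa,\tau\downarrow0$. It does not change $H_i$, $h_i$ or $J_i$ at $q^*$, and hence it preserves $\mu_i$ and $\varphi_i$. It adds $\frac12\kappa|D_i^{-1}\mu_i|^2I$ to $M_i$, so every arm in $\mathcal I$ becomes strict.

Let $x^0=h(q^*)$. The admissible rigid copies of $(x_i^0)_{i\in\mathcal I}$ form an embedded submanifold. Since $f$ is balanced and vanishes outside $\mathcal I$, the vector $(f_i)_{i\in\mathcal I}$ is normal to this submanifold. Consequently, for $x\in\mathcal S$ near $x^0$,

$$
\sum_{i\in\mathcal I}f_i^T(x_i-x_i^0)\le C\sum_{i\in\mathcal I}|x_i-x_i^0|^2 .
$$

Now let $x=h'(q)$, and suppose that the perturbation has $C^1$ norm at most $1$. For $|\Delta_i|\le\tau/2$,

$$
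|x_i-x_i^0|\le C|\Delta_i|,\qquad
f_i^T(x_i-x_i^0)\ge\mu_i^T\Delta_i^u+\big(\tfrac12\lambda|f_i|^2-C\big)|\Delta_i|^2,
$$

with $C$ independent of $\lambda$ and $\tau$. Choose $\lambda$ large, and then $\kappa,\tau$ as small as desired. The last two displays show that $\psi=\sum_{i\in\mathcal I}\mu_i^T\Delta_i^u$ is nonpositive on the perturbed target set near $q^*$. By Lemma IV.1, the formation is not attainable for this model, so 2) fails. This completes the proof of Theorem IV.1. Q.E.D.

At most postures, the perturbation of the kinematics is unnecessary. Where all $J_i$ have rank $m$, the set $\mathcal T$ is a manifold. Call a posture in this manifold *regular* if, for every set $\mathcal I$ of arms, the map $\mathcal T\ni q\mapsto(q_i^u)_{i\in\mathcal I}$ has constant rank near it. Since rank is lower semicontinuous, the regular postures form an open and dense subset of this manifold.

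**Corollary IV.1.** *Let $q^*$ be regular.*

*(a) If there is a blocking load whose loaded arms are all strict or cyclic, then the formation is not attainable at $q^*$.*

*(b) Fix $h$ and $D$. For a $C^1$-open and dense set of inertia functions $H$, the formation is attainable at $q^*$ if and only if there is no blocking load.*

*Proof:* By the constant rank theorem, a neighborhood of $q^*$ in $\mathcal T$ projects onto a submanifold of the space of $(q_i^u)_{i\in\mathcal I}$. For $\Delta\in T_{q^*}\mathcal T$ we have $\sum_i\mu_i^T\Delta_i^u=f^TJ\Delta=0$, so $\mu$ is normal to this submanifold. A linear combination of its defining functions therefore serves as $\psi$ in Lemma IV.1. This proves (a).

The inertia functions without a blocking load form an open set, by (10). Those having a blocking load with all loaded arms strict also form an open set, because (6) is jointly continuous in $H$ and $\omega\in[0,\infty]$. The first formula in (22) shows that the union of these sets is dense. Theorem IV.1 and (a) now give (b). Q.E.D.

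## V. EXAMPLES

We consider distance-based formations of revolute arms in the horizontal plane.

### A. Two-link arms

Fix an arm with base $o$, link lengths $l_1,l_2$, shoulder angle $q_1$ and elbow angle $q_2$, where $\sin q_2\ne0$. Its inertia matrix is

$$
H=\begin{bmatrix}\alpha_1+\alpha_2+2\alpha_3\cos q_2&\alpha_2+\alpha_3\cos q_2\\ \alpha_2+\alpha_3\cos q_2&\alpha_2\end{bmatrix},\qquad \alpha_1,\alpha_2,\alpha_3>0 .
$$

With both motors, $\mathcal K=\mathbb R^2$. With only the elbow motor, the arm is cyclic and (7) vanishes. With only the shoulder motor, (6) and (7) give

$$
\rho^u=-\frac{\omega^2|v|^2\alpha_3\sin q_2}{2D}\cdot\frac{D^2-\omega^2\alpha_2\alpha_3\cos q_2}{D^2+\omega^2\alpha_2^2}. \tag{23}
$$

Since $|x-o|^2=l_1^2+l_2^2+2l_1l_2\cos q_2$, slow vibration always extends the arm. Fast vibration retracts it exactly when $\cos q_2>0$. The cones are therefore as follows.

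| Motors | Drift cone | Permitted component of a blocking load |
|---|---|---|
| both | plane | zero |
| shoulder only, $\cos q_2>0$ | plane | zero |
| shoulder only, $\cos q_2\le0$ | $\{g:g^T(x-o)\ge0\}$ | nonnegative multiple of $x-o$ |
| elbow only | line normal to the second link | any force along the second link |

When $\cos q_2<0$, the second fraction in (23) is bounded below by a positive constant, so a loaded arm is strict. Theorem IV.1 and Corollary IV.1(a) then give an exact criterion for the unperturbed model.

**Corollary V.1.** *Consider two-link arms at a regular target $q^*$, with $\cos q_2\ne0$ for each arm that has only a shoulder motor. The formation is attainable at $q^*$ if and only if no nonzero balanced load has all its components as in the table. In that case, (11)–(12) solves Problem II.1 on $\{q^*\}$.*

Four arms with only elbow motors always have a blocking load, since four force magnitudes are subject to three balance equations. In contrast, any number of shoulder-driven arms is free of blocking loads if the vectors $x_i-o_i$ of those with $\cos q_2\le0$ lie in an open half-plane through the origin. This includes groups in which every arm can drift only outward.

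As a concrete case, take the layout of [2]. The bases are at $(0,0)$, $(5,0)$, $(5,3)$ and $(0,3)$, the links have length $1.5$, and the desired shape is a square of side $0.4$. Center the square at $(2.5,1.5)$ with its sides along the axes, and assign each arm to its nearest corner. Then $|x_i-o_i|^2=6.98$, so $\cos q_2=2.48/4.5>0$. All four elbow motors can be replaced by viscous joints, and the four remaining motors locally regulate the five distances.

Now lengthen the links to $2$, so that $\cos q_2=-1.02/8<0$. The forces $x_i-o_i$ and their moments about the center are the columns of

$$
\begin{bmatrix}2.3&-2.3&-2.3&2.3\\1.3&1.3&-1.3&-1.3\\0.2&-0.2&0.2&-0.2\end{bmatrix}.
$$

The columns sum to zero, so these forces form a blocking load. Up to nonzero factors, the columns are also the differentials of the elbow angles on the three-dimensional manifold $\mathcal T$. Any three are independent, so the posture is regular. By Corollary V.1, the same square is now unattainable at this posture, whatever the inputs.

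### B. One motor per arm

**Proposition V.1.** *Consider a planar arm with $n\ge2$ links and only a shoulder motor. Suppose that each link has positive mass and moment of inertia, and that its center of mass lies strictly between its ends. For every $D>0$, there is a nonempty open set of postures at which $\mathcal K=\mathbb R^2$.*

*Proof:* In the absolute link angles $\beta_j$, the inertia matrix has entries $m_{jk}\cos(\beta_j-\beta_k)$, where $(m_{jk})$ is positive definite and has positive entries. Consider three even functions of $q^u$:

$$
L=\sum_{j,k}l_jl_k\cos(\beta_j-\beta_k),\qquad
I_0=\sum_{j,k}m_{jk}\cos(\beta_j-\beta_k),\qquad
I_\infty=\min_{\xi^a=1}\xi^TH\xi .
$$

The first is the squared reach, and the second is $H^{aa}$. Both have negative definite Hessians at $q^u=0$.

Take $v=1$ in (6). As $\omega\to0$, the vector $\varphi$ tends to $\operatorname{col}(1,0)$. As $\omega\to\infty$, it tends to the minimizer that defines $I_\infty$. Hence $4\rho^u/\omega^2$ tends to $D^{-1}\nabla I_0$ and $D^{-1}\nabla I_\infty$, respectively.

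Let $\gamma$ be that minimizer at $q^u=0$, expressed in absolute angular velocities. Then $\gamma_1=1$ and $\sum_km_{jk}\gamma_k=0$ for $j\ge2$. Since $m_{21}>0$, some $\gamma_k$ with $k\ge2$ is nonzero. With $\beta_1=0$, the quadratic part of $I_\infty$ is

$$
-\tfrac12\sum_{j,k}m_{jk}(\beta_j-\beta_k)^2\gamma_j\gamma_k=\sum_{j,k}m_{jk}(\beta_j\gamma_j)(\beta_k\gamma_k).
$$

Thus $\nabla^2I_\infty(0)$ is positive semidefinite and nonzero.

The matrix $D^{-1}\nabla^2L(0)$ has a basis of real eigenvectors with negative eigenvalues. One of them, say $y$ with eigenvalue $-\lambda$, satisfies $y^T\nabla^2I_\infty(0)y>0$. At $q^u=\tau y$, for $I=I_0$ and $I=I_\infty$,

$$
\nabla L^TD^{-1}\nabla I=-\lambda\tau^2\,y^T\nabla^2I(0)\,y+O(\tau^4).
$$

For small $\tau\ne0$, this is positive for $I_0$ and negative for $I_\infty$. A low frequency therefore increases the reach, and a high frequency decreases it. The motor supplies both tangential directions, so $\mathcal K=\mathbb R^2$. The two strict inequalities persist at nearby postures. Q.E.D.

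Given any infinitesimally rigid planar formation and $N$ such arms, place each base so that the arm reaches its vertex in one of these postures. There is then no blocking load. By Theorem IV.1, the $N$ motors locally and robustly regulate all $2N-3$ independent distances, however many passive joints there are.

## VI. CONCLUSIONS

For manipulators whose passive joints have viscous friction and no restoring torque, we have shown that an infinitesimally rigid end-effector formation is robustly attainable near a nonsingular target exactly when there is no blocking load. In that case a distributed law, built from virtual springs, vibrations and an internal model, attains the formation at rate $O(1/t)$ and rejects small disturbances of known frequencies at the motors. Exponential convergence, frictionless or dry-friction joints, and disturbances that act on the passive joints are not covered.
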